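# Does the Tyranny of the Majority Survive Mixed Strategies?

Claude

*Autonomous unpublished manuscript*

## Abstract

One proposal for settling moral disagreements in automated decisions is to average the participants' linear preference vectors. Feffer, Heidari and Lipton (2023) modeled this proposal as a game between a majority and a minority of size $\alpha<1/2$. They showed that the majority wins every dispute in a pure equilibrium. They also showed that no pure equilibrium exists once the angle $\varphi$ between the groups exceeds $\pi-\beta$, where $\beta=\arcsin\frac{\alpha}{1-\alpha}$. We extend their characterization to mixed strategies.

(a) For $\alpha\le0.36$ and their cosine payoffs, we find all Nash equilibria, in every dimension and at every angle. Up to the threshold, the pure equilibrium is the only one. Beyond it, the majority reports the opposite of the minority's true vector, and the minority randomizes and wins a positive share of disputes. This share is at most $\beta/\pi<0.53\alpha$, and the bound $\beta/\pi$ is attained.

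(b) In two dimensions, for every $\alpha<1/2$ and $\varphi<\pi-\beta$, iterated strict dominance leaves only the pure equilibrium. It is therefore the only correlated equilibrium.

(c) In five or more dimensions, for every $\alpha<1/2$ and $\varphi>\pi-\beta$, we give an equilibrium in closed form.

The classification in (a) fails in two dimensions when $\alpha>\sqrt2-1$ and $\varphi=\pi$.

## 1 Introduction

Participatory machine learning asks the people affected by an automated system to help choose its decision rule. The Moral Machine experiment [1] collected judgments about dilemmas faced by autonomous vehicles. Noothigattu et al. [10] proposed fitting a linear scoring function to each respondent and deploying the average. Respondents who understand this procedure have a reason to misreport, so its fairness depends on its equilibria.

Feffer, Heidari and Lipton [5] studied these equilibria for two internally homogeneous groups. Let $\alpha<1/2$ be the minority's share of the population, let $\varphi$ be the angle between the true preference vectors, and let $\beta=\arcsin\frac{\alpha}{1-\alpha}$. Their main result places the threshold for the existence of a pure equilibrium at $\varphi=\pi-\beta$. In that equilibrium, the deployed rule is exactly the one the majority wants.

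This result leaves two questions. Below the threshold, the majority wins by cancelling a report that it can predict. Could the minority do better in an equilibrium where its report is unpredictable? Above the threshold, where the conflict is sharpest, pure strategies give no prediction. Who prevails there?

We give the following answers.

1. **All equilibria for $\alpha\le0.36$** (Theorem 1; cosine payoffs, any dimension $d\ge2$). If $\varphi\le\pi-\beta$, there is no equilibrium besides the pure one. If $\varphi>\pi-\beta$, the majority's report is still deterministic, and the minority's equilibrium strategies are the solutions of one linear vector equation. The minority then wins a positive share of disputes, at most $\beta/\pi$ (Corollary 1).
2. **Dominance solvability for $d=2$** (Theorem 2; any $\alpha<1/2$). Throughout the range $\varphi<\pi-\beta$ of the planar theorem in [5], the majority's victory follows from iterated strict dominance alone. It survives randomization, correlation and any attitude toward risk.
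3. **A closed form for $d\ge5$** (Theorem 3; any $\alpha<1/2$). Whenever no pure equilibrium exists, we construct a mixed one. It is an equilibrium both for cosine payoffs and for payoffs equal to the probability of agreement.

For example, take a minority of one third, with cosine payoffs. It wins no disputes in any equilibrium unless the groups are more than $150^\circ$ apart. It never wins more than one sixth of them, and it wins exactly one sixth at $180^\circ$.

We do not classify all equilibria for $0.36<\alpha<1/2$. Some restriction on $\alpha$ is necessary, since Proposition 3 shows that Theorem 1 fails for $\alpha>\sqrt2-1\approx0.414$.

## 2 Related Work

The closest work is [5], from which we take the model and the geometry of responses to a fixed report. Our Lemma 1 and Proposition 2 restate those results, with one correction at the threshold. The analysis in [5] covers only pure strategies.

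**Aggregating preference vectors.** Chandak, Goel and Peters [3] apply proportional voting rules to sequences of Moral Machine decisions. Baharav et al. [2] prove that the angular mean of the true vectors gives every group proportional agreement in the long run, for spherically symmetric alternatives. Chen and Wang [4] study truthful randomized rules on a sphere. These papers replace the averaging mechanism, whereas we analyze play under it. Chen and Wang place randomness orthogonally to the reports, so that each reporter's alignment with the outcome is certain. The minority's strategy in Theorem 3 has a similar form.

**Strategic averaging.** Renault and Trannoy [11] analyze average voting on an interval. Li et al. [7] treat affine aggregation on compact convex sets with squared Euclidean losses. Their game has a convex potential, so pure equilibria exist, and by Neyman's theorem [9] all correlated equilibria are mixtures of them. Those conclusions do not carry over to normalized averages, where pure equilibria can fail to exist. Glicksberg's theorem [6] guarantees a mixed equilibrium for continuous payoffs on compact strategy spaces, but it does not describe one. Our proof of Theorem 2 examines an extreme surviving strategy, a technique familiar from Milgrom and Roberts [8].

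## 3 Problem Setup

The majority $A$ and the minority $D$ have population shares $1-\alpha$ and $\alpha$, with $0<\alpha<1/2$. Their true preference vectors are distinct unit vectors $x,y\in\mathbb R^d$, where $d\ge2$. These are written $\theta_A^*,\theta_D^*$ in [5]. Throughout,
$$r=\frac{\alpha}{1-\alpha},\qquad \beta=\arcsin r,\qquad \varphi=\angle(x,y),\qquad \delta=\pi-\varphi .$$
Choose unit vectors $e\perp x$ and $f\perp y$ such that
$$y=\cos\varphi\,x+\sin\varphi\,e,\qquad x=-\cos\delta\,y+\sin\delta\,f .$$
They are unique unless $\varphi=\pi$. For any vector $z$, let $z_\perp=z-(z\cdot x)x$.

**Formulation as a game.** The majority reports a unit vector $a$ and the minority reports a unit vector $b$. The aggregate is
$$c(a,b)=\frac{(1-\alpha)a+\alpha b}{\|(1-\alpha)a+\alpha b\|}=\frac{a+rb}{\|a+rb\|}.$$
The game in [5] has *cosine payoffs* $u_A=c\cdot x$ and $u_D=c\cdot y$. We use these unless we say otherwise.

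Alternatives are drawn independently from a spherically symmetric distribution with no atom at the origin. A preference vector ranks them by inner product. Two preference vectors at angle $t$ then disagree on a random pair with probability $t/\pi$ [5, Proposition 1]. This gives the *agreement payoffs* $1-\angle(c,x)/\pi$ and $1-\angle(c,y)/\pi$. The two kinds of payoff rank outcomes identically, but they can rank lotteries differently.

**Definition 1.** The *minority share* $S$ of a strategy profile is the probability that the aggregate sides with $y$ on a random pair of alternatives, given that $x$ and $y$ disagree on that pair.

**Proposition 1.** *For any distribution of reports,*
$$S=\frac{\mathbb E\,\angle(c,x)+\varphi-\mathbb E\,\angle(c,y)}{2\varphi}.\tag{1}$$

*Proof.* Let $I_{pq}$ indicate that $p$ and $q$ disagree on the pair. The quantity $(I_{cx}+I_{xy}-I_{cy})/2$ equals one if the groups disagree and $c$ sides with $y$. Otherwise it equals zero. Take expectations and divide by $\varphi/\pi$. ∎

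**Definition 2.** A *Nash equilibrium* is a pair of Borel probability distributions over reports, drawn independently, each maximizing its player's expected payoff against the other. A *correlated equilibrium* is a joint distribution of reports under which neither player gains by applying a measurable map to its own report. A report is *dominated against* a set of opposing reports if some other report does strictly better against every member of that set.

## 4 Findings

We begin with two facts about pure strategies, both essentially due to [5]. Proofs of all lemmas are in the appendices.

**What the minority can reach.** For a unit vector $w\perp y$, define
$$b_w=\sin\beta\,y+\cos\beta\,w,\qquad c_w=-\cos\beta\,y+\sin\beta\,w .$$
Then $-y+rb_w=\cos\beta\,c_w$, so $c(-y,b_w)=c_w$.

**Lemma 1.** *Fix $a$. The attainable aggregates are exactly the unit vectors $c$ with $\angle(c,a)\le\beta$. When $\angle(c,a)=\beta$, the only report attaining $c$ is $b=(\cos\beta\,c-a)/r$. The minority's best responses are as follows.*

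1. *If $\angle(a,y)\le\beta$, they are the reports that give $c=y$.*
2. *If $\beta<\angle(a,y)<\pi$, the best response is unique. It puts $c$ at angle $\beta$ from $a$ on the shortest arc to $y$.*
3. *If $a=-y$, they are all the reports $b_w$.*

**The pure equilibrium.** Let
$$a^\circ=\cos\beta\,x-\sin\beta\,e,\qquad b^\circ=e .$$

**Proposition 2.** *A pure equilibrium exists if and only if $\varphi\le\pi-\beta$. The only one is $(a^\circ,b^\circ)$, and its aggregate is $x$.*

*Proof.* Against any $b$ with $\|b\|\le1$, the report
$$a=-rb_\perp+\sqrt{1-r^2\|b_\perp\|^2}\;x$$
gives $c=x$, because the square root exceeds $r|b\cdot x|$. So every pure equilibrium has aggregate $x$.

Since $x\ne y$, Lemma 1 makes this aggregate optimal for the minority exactly when $x$ lies at angle $\beta$ from $a$ on a shortest arc from $a$ to $y$. This holds exactly when $\beta+\varphi\le\pi$ and $a=a^\circ$. The minority's report is then $(\cos\beta\,x-a^\circ)/r=b^\circ$. ∎

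Theorem 1 of [5] excludes $\varphi=\pi-\beta$ because the minority has a second best response there. Best responses need not be unique in a Nash equilibrium, so this endpoint should be included.

### 4.1 Conditions for the Majority to Play a Pure Strategy

The majority's payoff is not concave on the whole sphere. We first confine its reports to the cap $K=\{a:\angle(a,x)\le\beta\}$. We then choose coordinates in which its payoff is strictly concave on that cap.

**Lemma 2.** *For every $\alpha<1/2$, each majority report outside $K$ is dominated against the set of all minority reports.*

Parametrize $K$ by $a(p)=p+\sqrt{1-\|p\|^2}\,x$, where $p\perp x$ and $\|p\|\le r$.

**Lemma 3.** *Suppose $\cos^3\beta>\sin\beta$, which holds when $\alpha\le0.36$. Then $p\mapsto u_A(a(p),b)$ is strictly concave for every $b$.*

Once the majority's report is deterministic, few possibilities remain.

**Lemma 4.** *For every $\alpha<1/2$, consider a Nash equilibrium in which the majority plays a pure report $a$. Either the equilibrium is pure, or $a=-y$ and the minority mixes over the reports $b_w$.*

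We will also use the gradient of the majority's payoff, viewed as a function of $a\in\mathbb R^d$:
$$\nabla_a u_A=\frac{x-(c\cdot x)c}{\|a+rb\|}.\tag{2}$$

### 4.2 Form of Mixed Strategy Nash Equilibria

**Theorem 1.** *Let $d\ge2$ and $\alpha\le0.36$, with cosine payoffs.*

1. *If $\varphi\le\pi-\beta$, then $(a^\circ,b^\circ)$ is the only Nash equilibrium, pure or mixed.*
2. *If $\varphi>\pi-\beta$, a profile is a Nash equilibrium if and only if the majority reports $-y$ with certainty and the minority reports $b_w$ for a random unit vector $w\perp y$ satisfying*
$$\sin\beta\;\mathbb E\big[(c_w\cdot x)\,w\big]=\sin\delta\,f.\tag{3}$$
*One solution is*
$$\mathbb P(w=\pm f)=\frac{\sin(\beta\pm\delta)}{2\sin\beta\cos\delta}.\tag{4}$$
*When $d=2$, this is the only solution.*

*Proof.* Fix any mixed strategy of the minority. The majority's expected payoff is continuous, so it has a maximizer. By Lemma 2, every maximizer lies in $K$. Expectations preserve strict concavity, so by Lemma 3 the maximizer is unique. Hence the majority plays a pure report in every equilibrium.

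By Lemma 4 and Proposition 2, it remains to consider profiles with $a=-y$ and $b=b_w$ for a random $w$. Here $\|a+rb_w\|=\cos\beta$ for all $w$. By (2), the gradient of the majority's expected payoff has tangential component
$$\frac{\sin\delta\,f-\sin\beta\,\mathbb E[(c_w\cdot x)w]}{\cos\beta}$$
at $-y$. Thus (3) is the majority's first-order condition. Since $\angle(-y,x)=\delta$, there are three cases.

*Case $\delta>\beta$.* The report $-y$ lies outside $K$, so no such profile is an equilibrium.

*Case $\delta=\beta$.* Taking the inner product of (3) with $f$ gives $\mathbb E[(c_w\cdot x)(w\cdot f)]=1$. Both factors lie in $[-1,1]$. The first exceeds $-1$, because $\angle(c_w,x)\le2\beta<\pi$. Hence $w=f$ almost surely, and the equilibrium is the pure one. This proves item 1.

*Case $\delta<\beta$.* The report $-y$ is interior to $K$. By Lemma 3, condition (3) holds exactly when $-y$ maximizes the majority's expected payoff on $K$. By Lemma 2, this is the same as maximizing it on the sphere. Every $b_w$ is a best response to $-y$ by Lemma 1. This proves the characterization in item 2.

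Finally, $c_{\pm f}\cdot x=\cos(\beta\mp\delta)$. For a distribution with masses $p_\pm$ on $\pm f$, condition (3) reads
$$\sin\beta\,\big[p_+\cos(\beta-\delta)-p_-\cos(\beta+\delta)\big]=\sin\delta .$$
Together with $p_++p_-=1$, this has the unique solution (4). When $d=2$, the only choices of $w$ are $\pm f$. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, every equilibrium has $S=0$ if $\varphi\le\pi-\beta$. If $\varphi>\pi-\beta$, every equilibrium gives the minority payoff $-\cos\beta$, and*
$$0<\frac{\beta-\delta}{\varphi}\le S\le\frac{\beta-\delta/2}{\varphi}\le\frac{\beta}{\pi}<0.53\,\alpha .$$
*In particular, $S=\beta/\pi$ when $\varphi=\pi$.*

*Proof.* The first claim holds because $c=x$. For the second, $\angle(c_w,y)=\pi-\beta$, so (1) gives
$$S=\frac{\mathbb E\psi+\beta-\delta}{2\varphi},\qquad\text{where }\psi=\angle(c_w,x).$$
The triangle inequality gives $\beta-\delta\le\psi\le\beta+\delta<\pi/2$, which proves the lower bound.

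By Lemma 1, the majority secures a payoff of at least $\cos\beta$ by reporting $x$. Jensen's inequality then gives $\cos(\mathbb E\psi)\ge\mathbb E\cos\psi\ge\cos\beta$, so $\mathbb E\psi\le\beta$. Next, $(\beta-\delta/2)/(\pi-\delta)\le\beta/\pi$ because $\beta\le\pi/2$.

As a function of $\alpha$, the angle $\beta$ is strictly convex and vanishes at zero, so $\beta/\alpha$ is strictly increasing. At $\alpha=0.36$ we have $\beta<0.598<0.53\pi\alpha$. ∎

Letting $\alpha\to1/2$ in the last step also shows that $\beta/\pi<\alpha$ for every $\alpha<1/2$.

The bound on $\alpha$ in Theorem 1 cannot be raised past $\sqrt2-1$.

**Proposition 3.** *If $d=2$, $\varphi=\pi$ and $\alpha>\sqrt2-1$, then the majority randomizes in every Nash equilibrium with cosine payoffs.*

The proof is in Appendix C.

### 4.3 Uniqueness in the Plane for Every Minority Size

In two dimensions, uniqueness below the threshold needs neither concavity nor a particular payoff function.

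Let $\mathcal A_0$ and $\mathcal B_0$ be the full circle. Obtain $\mathcal A_{k+1}$ by deleting from $\mathcal A_k$ the reports dominated against $\mathcal B_k$, and define $\mathcal B_{k+1}$ symmetrically. The *surviving* reports are $\mathcal A=\bigcap_k\mathcal A_k$ and $\mathcal B=\bigcap_k\mathcal B_k$.

In this subsection we identify reports with polar angles, placing $x$ at $0$ and $y$ at $\varphi$. Then $a^\circ=-\beta$ and $b^\circ=\pi/2$. For $a\in[-\beta,\beta]$, let $C(a,b)\in[-2\beta,2\beta]\subset(-\pi,\pi)$ be the polar angle of the aggregate. It has the sign of $\sin a+r\sin b$. With $L^2=1+r^2+2r\cos(b-a)$,
$$\frac{\partial C}{\partial a}=\frac{1+r\cos(b-a)}{L^2},\qquad \frac{\partial C}{\partial b}=\frac{r\,(r+\cos(b-a))}{L^2}.\tag{5}$$
So $C$ is strictly increasing in $a$. It is also strictly increasing in $b$ on $[-\pi/2,\pi/2]$, since $|b-a|\le\pi/2+\beta$ there.

**Lemma 5.** *Let $d=2$, $\varphi<\pi-\beta$ and $M\in(-\beta,\beta]$. Every minority report $b$ with $C(M,b)\le0$ is dominated against $[-\beta,M]$.*

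**Theorem 2.** *Let $d=2$ and $\alpha<1/2$. Let each player's payoff be any continuous, strictly decreasing function of the angle between the aggregate and its true vector. Exactly one pair of reports survives if and only if $\varphi<\pi-\beta$. In that case the pair is $(a^\circ,b^\circ)$, and it is the only correlated equilibrium.*

*Proof.* The set of reports dominated against a compact set is open, so all $\mathcal A_k$ and $\mathcal B_k$ are compact.

No report in $\mathcal A$ is dominated against $\mathcal B$. Indeed, a strict inequality that holds on $\mathcal B$ holds on an open neighborhood of it. By compactness, that neighborhood contains some $\mathcal B_k$, so the report would have been deleted. The same argument applies to the minority.

Suppose $\varphi<\pi-\beta$. The equilibrium $(a^\circ,b^\circ)$ survives, and $\mathcal A\subseteq[-\beta,\beta]$ by Lemma 2. Let $M=\max\mathcal A$, and suppose $M>-\beta$. Lemma 5 gives $C(M,b)>0$ for every $b\in\mathcal B$. By compactness and (5), some $\varepsilon>0$ satisfies
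$$0<C(M-\varepsilon,b)<C(M,b)<\pi\qquad\text{for all }b\in\mathcal B .$$
Then $M$ is dominated against $\mathcal B$, a contradiction. So $\mathcal A=\{a^\circ\}$. By Lemma 1, $b^\circ$ is the unique best response to $a^\circ$, so $\mathcal B=\{b^\circ\}$.

Now take a correlated equilibrium whose marginals are supported in $\mathcal A_k$ and $\mathcal B_k$. Suppose a point in one support is deleted in the next round. Then a single report dominates a whole neighborhood of that point. The neighborhood has positive probability, so switching to that report there is a profitable deviation. By induction, the supports lie in $\mathcal A$ and $\mathcal B$.

Conversely, a best response to a surviving report is never deleted. A sole surviving pair must therefore be a pure equilibrium with unique best responses. Proposition 2 rules this out for $\varphi>\pi-\beta$, and item 3 of Lemma 1 rules it out for $\varphi=\pi-\beta$. ∎

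### 4.4 Form of an Equilibrium in Five or More Dimensions

In Proposition 3, the minority has only two best responses to $-y$, and the majority gains by gambling on one of them. In higher dimensions the minority can spread its report widely enough to make every such gamble unprofitable. This case is relevant to the Moral Machine, whose alternatives have some twenty features [10].

**Lemma 6.** *Let $\zeta$ be uniform on the unit sphere of $\mathbb R^m$, where $m\ge3$. For $h>0$ and $k\in\mathbb R$, let $F(q)=\arctan\big(\sqrt{k^2+\|q\|^2}/h\big)$. Then $\mathbb EF(q+\eta\zeta)\ge\mathbb EF(\eta\zeta)$ for all $q\in\mathbb R^m$ and $\eta\ge0$.*

**Theorem 3.** *Let $d\ge5$, $\alpha<1/2$ and $\varphi>\pi-\beta$. Define*
$$\gamma=\frac{\cos\beta\cos\delta+\sqrt{\cos^2\beta\cos^2\delta+4\sin^2\delta}}{2},\qquad \lambda=\frac{\sin\delta}{\gamma\sin\beta}.$$
*Then $0\le\lambda<1$. Let $\zeta$ be a uniformly random unit vector orthogonal to $y$ and $f$, and put $w=\lambda f+\sqrt{1-\lambda^2}\,\zeta$. The profile $(-y,b_w)$ is a Nash equilibrium for both cosine and agreement payoffs. Its minority share is*
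$$S=\frac{\arccos\gamma+\beta-\delta}{2\varphi}\in\Big(0,\frac\beta\pi\Big].$$

*Proof.* The number $\gamma>0$ solves $\gamma^2=\gamma\cos\beta\cos\delta+\sin^2\delta$. Hence
$$\gamma=\cos\beta\cos\delta+\lambda\sin\beta\sin\delta .$$
If $\lambda\ge1$, then $\gamma\ge\cos(\beta-\delta)$, and
$$\sin\delta=\lambda\gamma\sin\beta\ge\sin\beta\cos(\beta-\delta)=\sin\delta+\cos\beta\sin(\beta-\delta).$$
This contradicts $\delta<\beta$. So $\lambda<1$, and $c_w\cdot x=\gamma$ for every $\zeta$. Write $\psi_0=\arccos\gamma<\pi/2$.

The minority is best responding by Lemma 1. Consider any majority report $a$. Write $a=\bar a+q$, where $\bar a\in\operatorname{span}(y,f)$ and $q$ is orthogonal to that plane. Put
$$z=a+rb_w,\qquad \bar z=z-q=\cos\beta\,c_w+\bar a+y,\qquad \psi=\angle(z,x).$$
The number $h=z\cdot x=\bar z\cdot x$ does not depend on $\zeta$. If $h\le0$, then $\psi\ge\pi/2>\psi_0$ and the deviation is unprofitable. Assume $h>0$.

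*The component $q$ does not help.* The projection of $z$ onto $\operatorname{span}(y,f)$ does not depend on $\zeta$. Let its coordinates be $h$ along $x$ and $k$ perpendicular to $x$. The rest of $z$ is $q+\eta\zeta$, with $\eta=r\cos\beta\sqrt{1-\lambda^2}$. Thus $\psi=F(q+\eta\zeta)$, and Lemma 6 with $m=d-2$ gives
$$\mathbb E\psi\ge\mathbb E\,\angle(\bar z,x).$$

*The component $\bar a$ does not help.* Let $v=x-\gamma c_w$. Then
$$v\cdot c_w=0,\qquad v\cdot f=\sin\delta-\gamma\lambda\sin\beta=0,\qquad v\cdot y=\gamma\cos\beta-\cos\delta<0 .$$
Consequently $v\cdot\bar z=(v\cdot y)(a\cdot y+1)\le0$. This says that $x\cdot\bar z\le\gamma\,c_w\cdot\bar z\le\gamma\|\bar z\|$. Hence $\angle(\bar z,x)\ge\psi_0$.

Together these steps give $\mathbb E\psi\ge\psi_0$, which settles agreement payoffs. Since $h>0$, we have $\psi<\pi/2$ always. Jensen's inequality gives $\mathbb E\cos\psi\le\cos(\mathbb E\psi)\le\gamma$, which settles cosine payoffs.

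The formula for $S$ follows from (1), and $S>0$ because $\delta<\beta$. The deviation $a=x$ gives $\psi\le\beta$, so $\psi_0\le\beta$. Hence $S\le(\beta-\delta/2)/\varphi\le\beta/\pi$. ∎

When $\varphi=\pi$, the game is constant-sum, so all equilibria give the same payoffs. For $d\ge5$ and agreement payoffs, every equilibrium then has $S=\beta/\pi$, for every $\alpha<1/2$.

## 5 Discussion

In the cases covered by Theorems 1 and 2, randomization does nothing for the minority below the threshold. Above it, the equilibria of Theorems 1 and 3 give the minority a positive but less than proportional share. We close with two consequences and the remaining cases.

**Strategic play can help the minority.** When $\varphi=\pi$, truthful reports give $c=x$, and the minority loses every dispute. In the equilibria of Theorems 1 and 3, it wins a fraction $\beta/\pi$. Strategic behavior therefore removes the minority's influence at moderate disagreement, but gives it some influence at complete disagreement.

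**Coordination affects the threshold.** It is argued informally in [5] that collusion within groups is unnecessary for its results. The next proposition shows that the pure equilibrium outcome is indeed unchanged when the minority acts independently. The condition for existence, however, changes.

**Proposition 4.** *Split the minority into independent players with positive weights $\alpha_j$ summing to $\alpha<1/2$. Let their true vectors be $\cos\varphi_j\,x+\sin\varphi_j\,e_j$, where $0<\varphi_j<\pi$ and $e_j\perp x$ is a unit vector. Put*
$$\Lambda=\sqrt{(1-\alpha)^2-\Big\|\sum_j\alpha_je_j\Big\|^2}.$$
*A pure equilibrium exists if and only if $\varphi_j+\arctan(\alpha_j/\Lambda)\le\pi$ for every $j$. It is then the only pure equilibrium, and its aggregate is $x$.*

The proof is in Appendix G. For $n$ equally weighted members with a common true vector, the threshold is $\pi-\arctan\big(\alpha/(n\sqrt{1-2\alpha})\big)$, which tends to $\pi$. At any fixed $\varphi<\pi$, a sufficiently fragmented minority again faces an equilibrium in which it wins nothing.

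**What remains open.** For $0.36<\alpha<1/2$, we have not proved uniqueness below the threshold when $d\ge3$. In the same range of $\alpha$, above the threshold, we have constructed an equilibrium only for $d\ge5$, and we have not classified the others. Theorem 1 also relies on cosine payoffs, and we do not claim it for agreement payoffs.

**Conclusion.** The majority's advantage under averaging is not a consequence of restricting attention to pure strategies. With cosine payoffs, a minority of at most 36% wins less than 53% of its proportional share of disputes in every Nash equilibrium. This holds in every dimension and at every level of disagreement.

## Appendix A. Proof of Lemma 1

A unit vector $c$ is attainable exactly when $\|Lc-a\|=r$ for some $L>0$. This equation is
$$L^2-2L(a\cdot c)+\cos^2\beta=0 .$$
It has a positive root exactly when $a\cdot c\ge\cos\beta$. At equality its only root is $L=\cos\beta$, which gives the stated report. Item 1 follows.

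If $\angle(a,y)>\beta$, the triangle inequality gives $\angle(c,y)\ge\angle(a,y)-\beta$ for every attainable $c$. Equality holds exactly when $c$ is at angle $\beta$ from $a$ on a shortest arc from $a$ to $y$. That arc is unique unless $a=-y$. When $a=-y$, the points in question are the vectors $c_w$. ∎

## Appendix B. Proof of Lemma 2

Write $a=\cos t\,x+\sin t\,w$ with a unit vector $w\perp x$ and $t\in(\beta,\pi]$. Fix $b$. Let $z=a+rb$ and $h=z\cdot x$, so that
$$u_A=\frac{h}{\sqrt{h^2+\|z_\perp\|^2}} .$$

Suppose $\beta<t\le\pi/2$. Then $k=z_\perp\cdot w\ge\sin t-r>0$. Differentiating, and using $\|z_\perp\|\ge k$, gives
$$-\|z\|^3\,\frac{\partial u_A}{\partial t}=\sin t\,\|z_\perp\|^2+hk\cos t\ \ge\ k\,(k\sin t+h\cos t)=k\,(z\cdot a)\ \ge\ k(1-r)>0 .$$
So the report with the same $w$ and $t=\beta$ does strictly better against every $b$.

Suppose $t>\pi/2$. Replace $a$ by its reflection $a-2(a\cdot x)x$. This fixes $z_\perp$ and strictly increases $h$, so it strictly increases $u_A$ when $z_\perp\ne0$. When $z_\perp=0$, we have $|a\cdot x|=\sqrt{1-r^2\|b_\perp\|^2}>r|b\cdot x|$. The reflection then changes $u_A$ from $-1$ to $1$. ∎

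## Appendix C. Proofs of Lemma 3 and Proposition 3

**A second derivative.** This calculation is valid for every $\alpha<1/2$. Move $p$ along a straight line at constant speed. Scale the speed so that $\xi=a'$ has unit length at the point under consideration.

Since $\|a\|=1$, we have $\xi\perp a$ and $a\cdot a''=-1$. Since $p''=0$, the vector $a''$ is parallel to $x$. Hence $a''=-x/(a\cdot x)$. Put
$$L=\|a+rb\|,\quad u=c\cdot x,\quad s=c\cdot\xi,\quad v=x-uc,\quad \xi_0=\xi-sc .$$
Differentiating $u=x\cdot(a+rb)/L$ twice gives
$$L^2u''=-2s\,(x\cdot\xi)-u+3us^2+L\,v\cdot a'' .$$
Now substitute $x\cdot\xi=us+v\cdot\xi_0$, $\|\xi_0\|^2=1-s^2$ and $v\cdot x=\|v\|^2$. This yields
$$L^2u''=-u\|\xi_0\|^2-2s\,v\cdot\xi_0-\frac{L\|v\|^2}{a\cdot x}.\tag{6}$$

**Proof of Lemma 3.** On $K$ we have $a\cdot x\ge\cos\beta$. By Lemma 1 and $\xi\perp a$, we also have $s^2\le1-(c\cdot a)^2\le\sin^2\beta$. Therefore
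$$Lu-s^2(a\cdot x)=(1-s^2)(a\cdot x)+r\,b\cdot x\ \ge\ \cos^3\beta-\sin\beta>0 .$$
In particular, $u>0$. Completing the square in (6) gives
$$L^2u''=-u\Big\|\xi_0+\frac su\,v\Big\|^2-\frac{Lu-s^2(a\cdot x)}{u\,(a\cdot x)}\,\|v\|^2 .$$
Both terms are nonpositive. If $v\ne0$, the second is negative. If $v=0$, the first equals $-u(1-s^2)<0$. So $u''<0$ along every segment, which proves strict concavity.

If $\alpha\le0.36$, then $r\le9/16$. Hence $\cos^6\beta\ge(175/256)^3>81/256\ge\sin^2\beta$. ∎

**Proof of Proposition 3.** Suppose the majority plays a pure report in some equilibrium. By Proposition 2 and Lemma 4, that report is $-y=x$, and the minority mixes over $b_{\pm f}$. For either minority report, take $\xi=f$ in (6). Then
$$L=u=\cos\beta,\qquad s^2=\|v\|^2=\sin^2\beta,\qquad v\cdot\xi_0=-us .$$
Hence $L^2u''=-\cos\beta\cos2\beta$. The assumption $\alpha>\sqrt2-1$ means $\beta>\pi/4$, so this quantity is positive. The majority's expected payoff thus has a positive second derivative at $x$, and $x$ is not a best response. ∎

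## Appendix D. Proof of Lemma 4

If $\beta<\angle(a,y)<\pi$, the minority has a unique best response by Lemma 1, so the equilibrium is pure. If $a=-y$, its best responses are the reports $b_w$.

It remains to exclude $\angle(a,y)\le\beta$. In that case $c=y$ almost surely. By (2), the gradient of the majority's expected payoff is a positive multiple of $v=x-(x\cdot y)y$. Optimality on the sphere requires $v$ to be a scalar multiple of $a$. But $v\cdot y=0$ and $a\cdot y>0$, so $v=0$. Since $x\ne y$, this forces $x=-y$. The majority then receives $-1$, although reporting $x$ secures at least $\cos\beta$. This is a contradiction. ∎

## Appendix E. Proof of Lemma 5

We have $C(M,-\pi/2)\le0<C(M,\pi/2)$. If $C(M,\pi/2)\le\varphi$, let $b'=\pi/2$. Otherwise, let $b'\in(-\pi/2,\pi/2)$ solve $C(M,b')=\varphi$. In both cases $0<C(M,b')\le\varphi$. We show that $b'$ dominates every $b$ with $C(M,b)\le0$.

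Fix such a $b$ and any $a\in[-\beta,M]$. Write $C_0=C(a,b)$ and $C_1=C(a,b')$. Choose $\hat b\in[-\pi/2,\pi/2]$ with $\sin\hat b=\sin b$. Since
$$\sin M+r\sin\hat b\le0<\sin M+r\sin b',$$
we have $\hat b<b'$.

Replacing $b$ by $\hat b$ preserves the second coordinate $\sin a+r\sin b\le0$ of the weighted sum. It does not decrease the first coordinate, so it does not decrease the polar angle. By (5),
$$-\pi<C_0\le C(a,\hat b)<C_1\le C(M,b')\le\varphi .$$

Under $b$, the aggregate is at angle $\min\{\varphi-C_0,\ 2\pi-\varphi+C_0\}$ from $y$. Under $b'$, it is at angle at most $\varphi-C_1$, which is less than $\varphi-C_0$. It therefore suffices to prove
$$C_0+C_1>2\varphi-2\pi.\tag{7}$$

*Case $b'=\pi/2$.* Here $C_1\ge0$, because $\sin a+r\ge0$. So $C_0+C_1\ge-2\beta>2\varphi-2\pi$.

*Case $b'<\pi/2$.* Against the majority reports $\pm\beta$, the weighted sums are
$$z_\pm=(\cos\beta+r\cos b',\ \pm r+r\sin b').$$
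Both have positive first coordinate, so $\varphi=C(M,b')\le C(\beta,b')<\pi/2$. Also,
$$z_+\cdot z_-=\cos^2\beta+2r\cos\beta\cos b'>0,$$
so $C(\beta,b')-C(-\beta,b')<\pi/2$. Monotonicity in $a$ now gives $C_1>\varphi-\pi/2>2\varphi-\pi$. Adding $C_0>-\pi$ proves (7). ∎

## Appendix F. Proof of Lemma 6

By continuity in $k$, we may assume $k\ne0$, so that $F$ is smooth. Write $R=\sqrt{k^2+\|q\|^2}$ and $G(R)=\arctan(R/h)$. Then $G'>0$ and
$$G''=-\frac{2R\,G'}{h^2+R^2}\ge-\frac{2G'}{R}.$$
Since $m\ge3$ and $\|q\|\le R$, the Laplacian of $F$ satisfies
$$\Delta F=G''\frac{\|q\|^2}{R^2}+\frac{G'}R\Big(m-\frac{\|q\|^2}{R^2}\Big)\ \ge\ \frac{G'}R\Big(m-3\frac{\|q\|^2}{R^2}\Big)\ \ge\ 0 .$$
Thus $\Phi(q)=\mathbb EF(q+\eta\zeta)$ is subharmonic. By the sub-mean-value inequality, $\Phi(0)$ is at most the average of $\Phi$ over the sphere of radius $\|q\|$. That average equals $\Phi(q)$, because $\Phi$ is rotation invariant. ∎

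## Appendix G. Proof of Proposition 4

The minority's weighted mean report has norm at most one. So the majority can force the aggregate to be $x$, as in Proposition 2. In a pure equilibrium, the weighted sum of all reports is therefore $Lx$ for some $L>0$.

Let $b_j$ be player $j$'s report. The other players contribute $Z_j=Lx-\alpha_jb_j$, and
$$\|Z_j\|\ge(1-\alpha)-(\alpha-\alpha_j)>\alpha_j .$$
Player $j$ thus faces the problem of Lemma 1, with $Z_j/\|Z_j\|$ in place of $a$ and $r_j=\alpha_j/\|Z_j\|$ in place of $r$. By the argument for Proposition 2, the aggregate $x$ is optimal for this player exactly when $b_j=e_j$ and $\varphi_j+\arcsin r_j\le\pi$.

When $b_j=e_j$, we have $\|Z_j\|^2=L^2+\alpha_j^2$, so $\arcsin r_j=\arctan(\alpha_j/L)$. Finally, the majority's report must be $\big(Lx-\sum_j\alpha_je_j\big)/(1-\alpha)$. This is a unit vector exactly when $L=\Lambda$. These conditions determine the profile, and they are both necessary and sufficient for it to be an equilibrium. ∎
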